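\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\klin}{\kappa_{\mathrm{lin}}}
\newcommand{\kcode}{\kappa_{\mathrm{code}}}
\newcommand{\ksub}{\kappa_{\mathrm{sub}}}
\newcommand{\Eop}{\mathsf E}

\title{Entropy Deficit Ratios for Shortened $(n,n-1,n-1)$ Exact-Repair Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5em}
\begin{abstract}
This note studies the inequality behind Tian's computer-assisted converse for the $(6,5,5)$ and $(7,6,6)$ exact-repair regenerating codes. When a code is shortened by conditioning on the repair messages to one node, its entropy deficit for the $r$-th segment of the tradeoff, $2\le r\le n-2$, grows by at most a certain ratio. Such ratios had been certified for $n\le7$. We construct binary codes that force the ratio to be at least a constant times $rn$, and we prove three upper bounds. For $r=n-2$, the optimal ratio is $\binom{n-1}{2}$ for linear codes, nonlinear codes and submodular functions alike, and the proof is an explicit chain of Shannon-type inequalities. For linear codes with $r\ge3$ and $n\ge16$, the optimal ratio is exactly $1+\frac{r-1}{2n}\max\{(r+2)^2,(n-r-1)(n-r+2)\}$. For arbitrary codes it is at most $1+(n-1)\binom r2$, and thus of order $n$ for every fixed $r$.
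\end{abstract}

\section{Introduction}

Dimakis et al.\ \cite{dimakis} determined the storage-repair-bandwidth tradeoff under functional repair. For exact repair with $k=d=n-1$, entropy linear programs settled the cases $n=4$ and $n=5$ \cite{tian4,tian5} and most of the case $n=6$ \cite{ct}. Prakash and Krishnan \cite{pk} and Duursma \cite{duursma} showed that the layered code \cite{layered} is optimal among linear codes, and Mohajer and Tandon \cite{mt} removed the linearity assumption at low bandwidth.

Tian \cite{tian67} completed the cases $n=6$ and $n=7$ by an induction on the number of nodes. Conditioning on all messages sent to one node leaves a repair system with $n-1$ nodes. Ten computer-generated certificates show that the entropy deficit of this shortened system is at most $p/q$ times that of the original one. In nine of them, $p/q=\binom{r+1}2$. For $(n,r)=(7,4)$ the ratio is $20$, and a certificate with ratio $10$ was sought but not found. The tradeoff itself has since been characterized for all $n$ by a different induction, which uses conditional copies and keeps $n$ fixed \cite{tiankd}. The linear tradeoff is now known for all $(n,k,d)$ \cite{tianlin}.

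These later results show that the deficit is nonnegative. The certificates of \cite{tian67} say more: a nearly optimal code remains nearly optimal after shortening. To our knowledge, this statement has not been established for $n>7$, and no lower bound on the ratio has been given. It is therefore unclear whether the certified ratios reflect the codes or the search.

This note gives lower and upper bounds for every $n$. Four of the ten certified ratios are optimal, and we replace these four certificates by one proof that works for all $n$. The pattern $\binom{r+1}2$ fails at $(n,r)=(10,3)$, and for no $r\ge2$ is there a ratio independent of $n$. For linear codes with $r\ge3$, we determine the ratio exactly for all but finitely many pairs $(n,r)$.

The lower bounds come from layered codes in which the symbols of one parity group are added to the repair messages of another. This is similar in spirit to piggybacking \cite{piggy} and to the coupling of modes in cascade codes \cite{cascade}, although here the stored data is unchanged. The bound for linear codes uses the Vandermonde lifting and the deletion inequality of \cite{tianlin}, applied to node contents instead of the messages of one helper. The bound for arbitrary codes uses the ordered repair argument of \cite{duursma}, the conditional copies and the converse of \cite{tiankd} (see also \cite{zy}), and the strong functional representation lemma \cite{sfrl}.

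\section{Main Result}

We follow the notation of \cite{tian67}. Node $i$ sends the message $S_{i\to j}$ to repair node $j$, and
\[
E=\{S_{i\to j}:i\ne j\},\qquad O_i=\{S_{i\to j}:j\ne i\},\qquad U_i=\{S_{j\to i}:j\ne i\}.
\]
The class $\mathcal C_n$ consists of the monotone submodular functions $h:2^E\to\mathbb R$ with $h(\varnothing)=0$ that are invariant under node permutations and satisfy $h(O_i\mid U_i)=0$. Here $h(Y\mid X)=h(X\cup Y)-h(X)$. We say that $X$ \emph{implies} $Y$ if $h(Y\mid X)=0$. Implications compose, and they remain valid when $X$ is enlarged.

A \emph{code} is a family of finite random variables $S_{i\to j}$ with $H(O_i\mid U_i)=0$ for all $i$. The messages of any $(n,n-1,n-1)$ exact-repair code form such a family. A code is \emph{linear} if its messages are linear functions of a uniform vector over a finite field. Averaging the entropy function of a code over node permutations gives a member of $\mathcal C_n$. The union of $n!$ independent relabeled copies realizes $n!$ times this average, so in upper bounds we may assume that the entropy function is itself symmetric.

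Throughout, $n\ge4$ and $2\le r\le n-2$, and
\[
\alpha=h(O_1),\qquad \beta=h(S_{1\to2}),\qquad B=h(E),\qquad s=n-1-r.
\]
The deficit of $h$ and the deficit of its contraction by $U_1$ are
\begin{align}
D&=n(n-1)\beta+nr(r-1)\alpha-r(r+1)B,\label{eq:D}\\
D'&=(n-1)(n-2)h(S_{2\to3}\mid U_1)+(n-1)r(r-1)h(O_2\mid U_1)-r(r+1)h(E\mid U_1).\label{eq:Dp}
\end{align}
In \cite{tian67} they are denoted $D_{n,r}[h]$ and $D_{n-1,r}[g]$. The inequality $D\ge0$ is the $r$-th segment of the tradeoff. Let $\ksub(n,r)$ be the infimum of the positive numbers $\kappa$ such that
\begin{equation}
D'\le\kappa D\label{eq:ratio}
\end{equation}
for all $h\in\mathcal C_n$. Define $\kcode(n,r)$ and $\klin(n,r)$ in the same way, with $h$ restricted to the averaged entropy functions of codes and of linear codes. Then $\klin\le\kcode\le\ksub$, and every certificate of the form used in \cite{tian67} has $p/q\ge\ksub$. Put
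\[
\kappa_1=1+\frac{(r-1)(r+2)^2}{2n},\qquad \kappa_2=1+\frac{(r-1)s(s+3)}{2n}.
\]

\begin{theorem}\label{thm:lower}
For all $n\ge 4$ and $2\le r\le n-2$, we have $\klin\ge\kappa_1$. In addition, $\klin\ge\kappa_2$ if $r\ge3$, and $\klin\ge n/12$ if $r=2$. These bounds are witnessed by binary codes.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $n\ge4$ and $2\le r\le n-2$.
\begin{enumerate}[label=(\alph*)]
\item If $r=n-2$, then $\klin=\kcode=\ksub=\binom{n-1}2$. In particular, for this segment $D\ge0$ holds for every $h\in\mathcal C_n$.
\item We have $\klin\le\max\{\kappa_1,\kappa_2,\kappa_3\}$, where
\[
\kappa_3=1+\frac{2nr+\mu-2s}{n},\qquad \mu=\max\{rs,\ r^2-r-4\}.
\]
If $r\ge3$ and $\max\{r,s\}\ge8$, and in particular if $r\ge3$ and $n\ge16$, then
\[
\klin=\max\{\kappa_1,\kappa_2\}.
\]
\item For arbitrary codes, $\kcode\le1+(n-1)\binom r2$.
\end{enumerate}
\end{theorem}

Since $\max\{r+2,s\}>n/2$, Theorem~\ref{thm:lower} gives $\klin>(r-1)n/8$ for $r\ge3$. Together with the case $r=2$ and part (c), this shows that $\kcode=\Theta(n)$ for every fixed $r$. At $(n,r)=(10,3)$ we have $\kappa_2=32/5>\binom42$.

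Table~\ref{tab:ratios} compares the lower bound with the certified ratios. The lower bounds come from actual codes, so no larger dictionary can go below them, even if it contains non-Shannon inequalities. At $(7,4)$, part (b) gives $61/7\le\klin\le67/7<10$. Thus no linear code is an obstruction to the ratio $10$.

\begin{table}[ht]
\caption{The certified ratios of \cite{tian67} and the lower bound of Theorem~\ref{thm:lower}. The bold entries are optimal.\label{tab:ratios}}
\begin{center}
\begin{tabular}{l|cccccccccc}
\toprule
$(n,r)$&$(4,2)$&$(5,2)$&$(5,3)$&$(6,2)$&$(6,3)$&$(6,4)$&$(7,2)$&$(7,3)$&$(7,4)$&$(7,5)$\\
\midrule
$p/q$&\textbf{3}&3&\textbf{6}&3&6&\textbf{10}&3&6&20&\textbf{15}\\
$\kappa_1$&\textbf{3}&$13/5$&\textbf{6}&$7/3$&$31/6$&\textbf{10}&$15/7$&$32/7$&$61/7$&\textbf{15}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Lower Bounds via Twisted Layered Codes}

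For a code that need not be symmetric, let
\[
\Delta=\sum_{i\ne j}H(S_{i\to j})+r(r-1)\sum_iH(O_i)-r(r+1)H(E).
\]
Let $\Delta_v$ be the same expression with the sums restricted to nodes other than $v$ and every entropy conditioned on $U_v$. The averaged entropy function has $D=\Delta$ and $D'=\frac1n\sum_v\Delta_v$.

A \emph{parity group} on $\ell\ge2$ nodes is a uniform binary vector of even weight, with one bit stored at each of these nodes. Different groups are independent. In \emph{plain} repair, each node of a group sends its bit to all the others. A plainly repaired group contributes $(\ell-r)(\ell-r-1)$ to $\Delta$, which vanishes for $\ell\in\{r,r+1\}$.

In each construction below, one defective component is combined with many groups of zero deficit. We then change the messages in a way that preserves repair and costs no bandwidth, but becomes wasteful after conditioning.

\subsection{One Large Group}

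Let $G=\{1,\ldots,r+2\}$. Place a group $(u_i)$ on $G$, and for every pair $P\subset G$ place a group $(y_i^P)$ on $G\setminus P$. The latter groups have size $r$ and are repaired plainly. Instead of $u_i$, node $i\in G$ sends to node $j\in G$ the bit
\[
u_{ij}=u_i+\sum_{w<j,\ w\ne i}y_i^{\{w,j\}}.
\]
Each added group has even weight, so $\sum_{i\ne j}u_{ij}=u_j$ and repair is exact. Every message still consists of independent bits, and $O_i$ still determines all bits of node $i$. Hence $\Delta$ has its plain value $2$.

Fix $v\in G$. The column $U_v$ reveals the groups with $v\notin P$. It also reveals the bits $u_{iv}$, which are independent of all the $y$'s. Given $U_v$, the groups with $v\in P$ therefore remain independent parity groups of size $r$, and they determine $u$. Their plain deficit is zero.

Now let $i,j\in G\setminus\{v\}$ be distinct. The sum $u_{ij}+u_{iv}$ contains $y_i^{\{j,v\}}$ exactly once. Each of its other terms is either known or part of the plain message from $i$ to $j$. Thus $S_{i\to j}$ carries exactly one bit more than the plain message, and $\Delta_v=(r+1)r$. For $v\notin G$ we have $\Delta_v=2$. Consequently,
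\[
\frac{D'}D=\frac{(r+2)(r+1)r+2(n-r-2)}{2n}=\kappa_1.
\]

\subsection{One Small Group}

Let $r\ge3$, and place a plainly repaired group $(y_i)$ on a set $G$ of $r-1$ nodes. For every pair $P=\{w,w'\}$ with $w<w'$ among the other $s+2$ nodes, place a group $(u_i^P)$ on $G\cup P$. It is repaired plainly, except that each $i\in G$ sends $u_i^P+y_i$ to $w'$. Since $\sum_iy_i=0$, repair is exact, and again $\Delta=2$.

If $v\in G$, then $U_v$ reveals everything and $\Delta_v=0$. Suppose that $v\notin G$. Given $U_v$, the group $y$ and the groups with $v\notin P$ remain independent parity groups, and they determine the rest. Their plain deficit is $2$. For $i\in G$ and $w\notin G\cup\{v\}$, the bits of the group $P=\{v,w\}$ that node $i$ sends to $v$ and to $w$ differ by $y_i$. Hence $S_{i\to w}$ carries the additional bit $y_i$, and all other messages are equivalent to the plain ones. This gives $\Delta_v=2+(r-1)(s+1)$ and
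\[
\frac{D'}D=\frac{(s+2)\bigl(2+(r-1)(s+1)\bigr)}{2n}=\kappa_2.
\]

\subsection{\texorpdfstring{The Segment $r=2$}{The Segment r=2}}

For $n\le8$, the bound $n/12$ follows from $\kappa_1>1$. Let $n\ge9$, and let $G$ be a set of $g=\lfloor(n-3)/2\rfloor\ge3$ nodes. All nodes of $G$ store the same uniform bit $y$, and each receives it from its predecessor in a fixed cyclic order. For every pair $\{i,j\}\subseteq G$ and every $w\notin G$, place a group on $\{i,j,w\}$. It is repaired plainly, except that $y$ is added to the two bits exchanged between $i$ and $j$. Repair is exact because both nodes receive $y$. Only $y$ contributes to the deficit, so $\Delta=g+2g-6=3(g-2)$.

If $v\in G$, then $U_v$ reveals $y$ and $\Delta_v=0$. If $v\notin G$, then $U_v$ reveals exactly the groups containing $v$, after which every message within $G$ reveals $y$. In this case $\Delta_v=g(g-1)+2g-6=(g+3)(g-2)$. Therefore
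\[
\frac{D'}D=\frac{(n-g)(g+3)}{3n}=\frac{\lfloor(n+3)^2/4\rfloor}{3n}\ge\frac n{12},
\]
which completes the proof of Theorem~\ref{thm:lower}.

\section{Upper Bounds via Message Overlap}

The constructions above reduce the overlap between two messages of the same helper. The upper bounds limit how far this overlap can be reduced. Define
\[
\gamma=2\beta-h(S_{2\to1},S_{2\to3}),\qquad x=h(O_2\mid S_{2\to1},S_{2\to3})=\alpha-2\beta+\gamma.
\]
Submodularity gives $h(S_{2\to3}\mid U_1)\le\alpha-\beta-x$, $h(O_2\mid U_1)\le\alpha-\beta$, and $h(U_1)\le(n-1)\beta$. Hence $D'\le\Gamma$, where
\begin{align}
\Gamma&=(n-1)(n-2)(\alpha-\beta-x)+(n-1)r(r-1)(\alpha-\beta)-r(r+1)\bigl(B-(n-1)\beta\bigr)\label{eq:G1}\\
&=D-\bigl[(n-1)(n-2)\gamma-2(r-1)(n-1)\beta+r(r-1)\alpha\bigr].\label{eq:G2}
\end{align}
In all three parts we prove $\Gamma\le\kappa D$. Equivalently, the bracket in \eqref{eq:G2}, which vanishes for the layered codes on the $r$-th segment, is at least $-(\kappa-1)D$.

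\subsection{\texorpdfstring{Submodular Systems and the Segment $r=n-2$}{Submodular Systems and the Segment r=n-2}}

Let $h\in\mathcal C_n$ and $r=n-2$, and put $\theta=(n-2)\alpha+\beta-B$. Expanding \eqref{eq:D} and \eqref{eq:G1} gives
\begin{equation}
\frac D2=\binom{n-1}2\theta+(n-1)\beta-(n-2)\alpha,\qquad \Gamma=(n-1)(n-2)(\theta-x).\label{eq:theta}
\end{equation}
It thus suffices to prove $\theta-x\le D/2$. For $X\subseteq E$, let
\[
\nu(X)=\sum_{i=1}^nh(O_i\mid X\cap O_i)-h(E\mid X).
\]
This function has two properties.
\begin{enumerate}[label=(N\arabic*)]
\item If $X\subseteq X'$, then $\nu(X)-\nu(X')=\sum_ih(X'\cap O_i\mid X\cap O_i)-h(X'\mid X)\ge0$.
\item If in every row one of $X\cap O_i$ and $X'\cap O_i$ contains the other, then
\[
\nu(X)+\nu(X')\ge\nu(X\cup X')+\nu(X\cap X').
\]
Indeed, the row terms cancel, and what remains is the submodularity of $h$.
\end{enumerate}

Let $\pi(1)=n$, and let $\pi(u)=u+1$ for $2\le u\le n-2$. Define
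\[
V_w=E\setminus O_w,\qquad F_u=V_{\pi(u)}\cup\{S_{\pi(u)\to u}\},\qquad I_w=F_1\cap\cdots\cap F_{w-1}\quad(3\le w\le n-1).
\]
Since $\pi$ is injective, (N2) applies to any two intersections of such sets. Both $V_u$ and $F_u\cap V_u$ contain $U_u$, and so they imply $E$. Also, $V_{n-1}\cap V_n$ together with one further message implies $E$. Hence
\begin{equation}
\nu(V_w)=\alpha,\qquad \nu(F_u\cap V_u)=2\alpha-\beta,\qquad \nu(V_{n-1}\cap V_n)\ge2\alpha-\beta.\label{eq:nuvalues}
\end{equation}
If $w\notin\{u,\pi(u)\}$, then $F_u\cap V_w$ is implied by its $n-3$ full rows other than $O_u$, together with $S_{\pi(u)\to u}$ and $S_{w\to u}$. It follows that $\nu(F_u\cap V_w)\le\alpha+\theta$. If $w=\pi(u)$, then $F_u\cap V_w=V_w$. The union of two different sets $F_u$ is $E$, so repeated use of (N2) yields
\begin{equation}
\nu(I_w\cap V_w)\le\alpha+(w-2)\theta,\qquad \nu(I_{n-1}\cap V_n)\le\alpha+(n-3)\theta.\label{eq:nuupper}
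\end{equation}
The chain follows the quantity
\[
J_w=\nu(I_w)+\alpha-\nu(I_w\cap V_w),\qquad 3\le w\le n-1.
\]

\emph{First term.} Let $Y=I_3\cap V_3$. Since $I_3=Y\cup\{S_{3\to2}\}$, we have $J_3=\alpha-\beta+h(S_{3\to2}\mid Y)$. The set $Y\cup O_3$ implies $E$. The set $Y\cup\{S_{3\to1}\}$ is implied by its $n-3$ full rows other than $O_1$, together with $S_{3\to1}$ and $S_{n\to1}$. Therefore
\[
h(S_{3\to2}\mid Y)\ge h(O_3\mid Y,S_{3\to1})-x\ge B-(n-3)\alpha-2\beta-x,
\]
which gives $J_3\ge2(\alpha-\beta)-\theta-x$.

\emph{Intermediate steps.} Let $3\le w\le n-2$. The sets $I_{w+1}$ and $I_w\cap V_w$ have union $I_w$, and their intersection lies in $F_w\cap V_w$. By (N1), (N2) and \eqref{eq:nuvalues}, we have $\nu(I_{w+1})\ge J_w+\alpha-\beta$. By \eqref{eq:nuupper},
\[
J_{w+1}\ge J_w+\alpha-\beta-(w-1)\theta.
\]

\emph{Last term.} The sets $I_{n-1}\cap V_{n-1}$ and $I_{n-1}\cap V_n$ have union $I_{n-1}$, and their intersection lies in $V_{n-1}\cap V_n$. In the same way, we obtain
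\[
J_{n-1}\le\alpha+\nu(I_{n-1}\cap V_n)-(2\alpha-\beta)\le\beta+(n-3)\theta.
\]
Adding all these inequalities gives
\[
(n-2)(\alpha-\beta)-\binom{n-2}2\theta-x\le\beta+(n-3)\theta,
\]
which is $\theta-x\le D/2$ by \eqref{eq:theta}. Thus $\ksub\le\binom{n-1}2$, and this value equals $\kappa_1$ when $r=n-2$.

Finally, $D'\ge0$ is the cut-set bound for the contracted system. Given $U_1$, the rows $O_2,\ldots,O_{n-2}$ and the message $S_{n\to n-1}$ imply $E$, so $h(E\mid U_1)\le(n-3)h(O_2\mid U_1)+h(S_{2\to3}\mid U_1)$. Hence $D\ge0$, and Theorem~\ref{thm:upper}(a) is proved.

\subsection{Linear Codes}

Consider a linear code with a symmetric entropy function, measured in field symbols. Let $W_i$ be the space of values of $O_i$, and let $C\subseteq W_1\oplus\cdots\oplus W_n$ be the space of their joint values. Then $\dim W_i=\alpha$ and $\dim C=B$. Each $S_{i\to j}$ is a linear map of rank $\beta$ on $W_i$, and the kernels of two such maps meet in dimension $x$. Exact repair means that a codeword whose messages to $j$ vanish has zero $j$-th component.

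Extending the field changes none of these facts, so we may choose distinct scalars $\lambda_1,\ldots,\lambda_n$. Let $\Lambda$ act on $W_i$ as multiplication by $\lambda_i$. For a $\Lambda$-invariant subspace $V$ and $t\ge0$, define
\[
C_t(V)=\{u\in V:\Lambda^iu\in C\text{ for }0\le i<t\},\qquad M_t(V)=\dim C_t(V),\qquad N_t(V)=\sum_{i=0}^t\Lambda^iC_t(V).
\]
In particular, $C_0(V)=V$. The next lemma and part (i) of Lemma~\ref{lem:three} are essentially the deletion inequality of \cite[Lemma~3]{tianlin}. We include the proof because we also need the exact dimension of $N_t$.

\begin{lemma}\label{lem:krylov}
The sequence $M_t=M_t(V)$ is convex and vanishes for $t\ge n$. Moreover, $\dim N_t(V)=(t+1)M_t-tM_{t+1}$.
\end{lemma}

\begin{proof}
If $u\in C_n$, polynomial interpolation shows that each component of $u$ is a codeword on its own. Such a codeword is zero by repair. For $u\in C_t$ and $1\le i\le t$, we have $\Lambda^iu\in C_{t-i}$, and $\Lambda^iu\in C_{t-i+1}$ exactly when $u\in C_{t+1}$. Hence $\Lambda^i$ embeds $C_t/C_{t+1}$ in $C_{t-i}/C_{t-i+1}$, and the case $i=1$ gives convexity.

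Let $P$ be a complement of $C_{t+1}$ in $C_t$. Since $\Lambda C_{t+1}\subseteq C_t$, we have $N_t=C_t+\Lambda P+\cdots+\Lambda^tP$. The terms before $\Lambda^iP$ lie in $C_{t-i+1}$, which meets $\Lambda^iP$ only in zero. The sum is thus direct, and each $\Lambda^iP$ has dimension $M_t-M_{t+1}$.
\end{proof}

For a node set $R$ and $j\notin R$, we write $R$ for the space $\bigoplus_{i\in R}W_i$, and $R|j$ for its subspace $\bigoplus_{i\in R}\ker S_{i\to j}$. Put
\[
w_t(R,j)=M_t(R)-M_t(R|j),
\]
so that $w_0(R,j)=|R|\beta$. For a sequence $f$, put $\Psi(f)=rf_{r-1}-(r-1)f_r$.

\begin{lemma}\label{lem:three}
The following hold for $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item $\sum_{v\in R}\bigl(M_t(R)-M_t(R\setminus\{v\})\bigr)\ge(t+1)M_t(R)-tM_{t+1}(R)$.
\item $w_t(R,j)\ge w_{t+1}(R,j)+M_{t+1}(R\cup\{j\})-M_{t+1}(R)$.
\item If $R$ consists of all nodes except $j$ and $v$, then
\[
(n-2)x\ge\Psi(M(R))-\Psi(w(R,j))-\Psi(w(R,v)).
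\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The left side is the dimension of the direct sum of the coordinate projections of $C_t(R)$. This direct sum is $\Lambda$-invariant, so it contains $N_t(R)$.

(ii) Consider the map that sends a vector to its messages to node $j$. On $C_t(R)$, this map has rank $w_t(R,j)$. On $C_{t+1}(R\cup\{j\})$, its kernel is $C_{t+1}(R|j)$ by repair, so its rank is the right side of (ii). The operator $\Lambda-\lambda_j$ maps $C_{t+1}(R\cup\{j\})$ into $C_t(R)$, and it multiplies each message to $j$ by a nonzero scalar. The second rank is therefore at most the first.

(iii) The spaces $N_{r-1}(R|j)$ and $N_{r-1}(R|v)$ both lie in $N_{r-1}(R)$. Their intersection lies in $(R|j)\cap(R|v)$, which has dimension $(n-2)x$. Now apply Lemma~\ref{lem:krylov} to the three spaces.
\end{proof}

Let $a_t$, $b_t$ and $c_t$ be the averages of $M_t(R)$ over the sets of size $n$, $n-1$ and $n-2$, respectively. By Lemma~\ref{lem:krylov}, there are numbers $\omega_1,\ldots,\omega_n\ge0$ with $a_t=\sum_\ell\omega_\ell(\ell-t)_+$. Put $\Sigma=\binom n2\beta-\sum_{t\ge1}a_t$. Since $a_0=n\alpha$ and $a_1=B$, we have
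\begin{equation}
n\alpha=\sum_\ell\omega_\ell\ell,\qquad B=\sum_\ell\omega_\ell(\ell-1),\qquad n(n-1)\beta=\sum_\ell\omega_\ell\ell(\ell-1)+2\Sigma,\label{eq:profile}
\end{equation}
and hence
\begin{equation}
D=\sum_\ell\omega_\ell(\ell-r)(\ell-r-1)+2\Sigma.\label{eq:Dprofile}
\end{equation}
The code thus has the parameters of a layered code with $\omega_\ell$ groups of size $\ell$ and some excess bandwidth. We next show that $\Sigma$ controls the slack in Lemma~\ref{lem:three}(i) and (ii).

Define $(\Eop_mf)_t=\bigl((m-t-1)f_t+tf_{t+1}\bigr)/m$. Let $w_t$ be the average of $w_t(R,j)$ over $|R|=n-2$ and $j\notin R$. By Lemma~\ref{lem:three}, the three sequences
\[
\delta=\Eop_na-b,\qquad e=\Eop_{n-1}b-c,\qquad \sigma_t=w_t-w_{t+1}-(b_{t+1}-c_{t+1})
\]
are nonnegative. Summing (ii) over $t$ with $|R|=n-1$ gives $\sum_{t\ge1}b_t\ge\sum_{t\ge1}a_t-(n-1)\beta$. Also, $\sum_{t\ge1}(\Eop_mf)_t=\frac{m-2}m\sum_{t\ge1}f_t$. Therefore
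\begin{equation}
\sum_{t\ge1}\delta_t\le\frac{2\Sigma}n,\qquad
\sum_{t\ge1}e_t+\sum_{t\ge0}\sigma_t=(n-2)\beta-\frac2{n-1}\sum_{t\ge1}b_t\le\frac{2\Sigma}{n-1}.\label{eq:budget}
\end{equation}
In particular, $\Sigma\ge0$.

Substituting $w_t=\sum_{i>t}(b_i-c_i)+\sum_{i\ge t}\sigma_i$ into the average of (iii) gives
\begin{equation}
(n-2)x\ge\Phi(b,c)-2r\sigma_{r-1}-2\sum_{t\ge r}\sigma_t,\label{eq:xbound}
\end{equation}
where
\[
\Phi(b,c)=rc_{r-1}+(r+1)c_r+2\sum_{t>r}c_t-2rb_r-2\sum_{t>r}b_t.
\]
Let $\hat b=\Eop_na$ and $\hat c=\Eop_{n-1}\hat b$. By linearity,
\[
\Phi(b,c)=\Phi(\hat b,\hat c)-\Phi(\delta,\Eop_{n-1}\delta)-\Phi(0,e).
\]
Each $e_t$ and $\sigma_t$ is subtracted in \eqref{eq:xbound} with a coefficient of at most $2r$. In $(n-1)\Phi(\delta,\Eop_{n-1}\delta)$, the coefficients of $\delta_{r-1}$, $\delta_r$ and $\delta_{r+1}$ are
\[
rs,\qquad -(r+1)^2-(r-1)s,\qquad r^2-r-4.
\]
The earlier coefficients are $0$ and the later ones are $-4$, so all of them are at most $\mu$. By \eqref{eq:budget},
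\begin{equation}
n(n-1)(n-2)x\ge n(n-1)\Phi(\hat b,\hat c)-(4nr+2\mu)\Sigma.\label{eq:xbound2}
\end{equation}

To evaluate $\Phi(\hat b,\hat c)$, note that $\Eop_m$ maps the sequence $(\ell-t)_+$ to $\frac{m-\ell}m(\ell-t)_++\frac\ell m(\ell-1-t)_+$. This is the effect of deleting a random node from $m$ nodes, of which $\ell$ form a group. Delete first $v$ and then $j$, and suppose that $z$ nodes of the group remain. The contribution of the group to $\Phi$ is $z\mathbf 1[z\ge r]$ if $j$ is outside the group, and $-z\mathbf 1[z\ge r]$ otherwise. The two cases in which the group contains exactly one of $j$ and $v$ cancel. Thus
\begin{equation}
n(n-1)\Phi(\hat b,\hat c)=\sum_\ell\omega_\ell\Bigl(\ell(n-\ell)(n-\ell-1)\mathbf 1[\ell\ge r]-\ell(\ell-1)(\ell-2)\mathbf 1[\ell\ge r+2]\Bigr).\label{eq:Phi}
\end{equation}
On the other hand, \eqref{eq:G1} and \eqref{eq:profile} give
\[
n\Gamma+n(n-1)(n-2)x=\sum_\ell\omega_\ell(n-\ell)\bigl(\ell(n-\ell-1)+(\ell-r)(\ell-r-1)\bigr)+2(2r-n+2)\Sigma.
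\]
Combining this identity with \eqref{eq:xbound2} and \eqref{eq:Phi}, we obtain $n\Gamma\le\sum_\ell\omega_\ell\phi_\ell+2n\kappa_3\Sigma$, where
\[
\phi_\ell=(n-\ell)(\ell-r)(\ell-r-1)+\ell(n-\ell)(n-\ell-1)\mathbf 1[\ell<r]+\ell(\ell-1)(\ell-2)\mathbf 1[\ell\ge r+2].
\]

We compare this bound with \eqref{eq:Dprofile} term by term. For $\ell\in\{r,r+1\}$ we have $\phi_\ell=0$. For the other values of $\ell$,
\[
\frac{\phi_\ell}{(\ell-r)(\ell-r-1)}-n=
\begin{cases}
(r-1)\bigl(1+\frac ri\bigr)\bigl(2+\frac r{i-1}\bigr),&\ell=r+i,\ i\ge2,\\[3pt]
(r-i)\Bigl(\bigl(1+\frac si\bigr)\bigl(1+\frac s{i+1}\bigr)-1\Bigr),&\ell=r-i,\ i\ge1.
\end{cases}
\]
Both expressions decrease in $i$, and their first values are $n(\kappa_1-1)$ and $n(\kappa_2-1)$. Hence $\Gamma\le\max\{\kappa_1,\kappa_2,\kappa_3\}D$.

It remains to show that $\kappa_3$ can be dropped when $r\ge3$ and $\max\{r,s\}\ge8$. We have
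\[
2n(\kappa_3-1)=4r(r+1)+4(r-1)s+2\mu.
\]
If $s\le r$, then $r\ge8$, and this is at most $10r^2\le(r-1)(r+2)^2$. Hence $\kappa_3\le\kappa_1$. If $s>r$, then $s\ge8$ and $\mu=rs$, and $\kappa_3\le\kappa_2$ is equivalent to
\[
s\bigl((r-1)s-3r+1\bigr)\ge4r(r+1).
\]
The left side increases with $s$ in this range. For $3\le r\le7$, its value at $s=8$ is $40r-56\ge4r(r+1)$. For $r\ge8$, its value at $s=r+1$ is $r(r+1)(r-3)\ge4r(r+1)$. Together with Theorem~\ref{thm:lower}, this proves Theorem~\ref{thm:upper}(b).

\subsection{Arbitrary Codes}

Now consider any code with a symmetric entropy function, measured in bits. The proof has two steps. We first show that the pairs of messages that different helpers send to two fixed nodes are nearly independent. We then use this fact to turn one column of messages into a code whose bandwidth is the overlap $\gamma$. Define
\[
\tau=(n-2)(2\beta-\gamma)+\beta-H(U_{n-1},U_n).
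\]

\begin{lemma}\label{lem:tau}
Every code with a symmetric entropy function satisfies $\tau\le D/2$.
\end{lemma}

\begin{proof}
Put $\rho=n\alpha-B$ and $O_{>l}=(O_{l+1},\ldots,O_n)$. All sums over $l$ in this proof are over $1\le l\le n-2$ unless indicated otherwise. We construct tuples $Z^t=(Z^t_l)_{l\le n-2}$ by conditional copying, as in \cite{tiankd}. The tuple $Z^0$ is constant. The variable $Z_l^{t+1}$ is obtained by passing $O_l$ through a channel, independently for different $l$, such that
\[
(O_l,Z_l^{t+1})\quad\text{has the same law as}\quad\bigl(O_l,(Z^t,O_{>l})\bigr).
\]
For a tuple $X=(X_l)_{l\le n-2}$ of message sets $X_l\subseteq O_l$, let
\[
A_t(X)=\sum_lH(O_l\mid X_l,Z_l^t),\qquad H_t(X)=H(E\mid X,Z^t,O_{n-1},O_n),\qquad d_t(X)=A_t(X)-H_t(X).
\]
The chain rule gives $A_{t+1}(X)\ge H_t(X)$, with equality for $X=\varnothing$. Since the channels are independent,
\[
d_0(X)-d_t(X)=\sum_lI(O_l;Z_l^t\mid X_l)-I(E;Z^t\mid X,O_{n-1},O_n)\ge0.
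\]
Consequently,
\begin{equation}
A_t(X)\ge A_0(X)-t\,d_0(X).\label{eq:levels}
\end{equation}

For $w\le n-2$, the variable $O_w$ is determined by $O_{>w}$ and the messages $S_{l\to w}$ with $l<w$. Expanding these messages in decreasing order of $l$ gives
\begin{align*}
H(O_w\mid Z_w^{t+1})&=\sum_{l<w}I\bigl(O_w;S_{l\to w}\mid(S_{i\to w})_{l<i<w},Z^t,O_{>w}\bigr)\\
&\le\sum_{l<w}\bigl(H(S_{l\to w}\mid Z_l^t)-H(S_{l\to w}\mid Z^t,O_{>l})\bigr).
\end{align*}
The last entropy equals $H(S_{l\to w}\mid Z_l^{t+1})$, so the sum over $t$ telescopes. Summing also over $w$ yields
\begin{equation}
\sum_{t\ge1}A_t(\varnothing)\le\binom{n-2}2\beta.\label{eq:ordered}
\end{equation}

Let $X'_l=\{S_{l\to n-1}\}$, $X''_l=\{S_{l\to n}\}$ and $T_l=X'_l\cup X''_l$. By repair, $H(X',O_{n-1},O_n)\le(n-2)\beta+\alpha$, and the same holds for $X''$. Also, $H(T,O_{n-1},O_n)=H(U_{n-1},U_n)$. Hence
\[
d_0(\varnothing)\le\rho,\qquad d_0(X'),\ d_0(X'')\le\rho-\alpha,\qquad d_0(T)=\rho-2\alpha+\beta-\tau.
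\]
Submodularity within each row gives $A_{r-1}(T)\ge A_{r-1}(X')+A_{r-1}(X'')-A_{r-1}(\varnothing)$. Moreover, $H_{r-1}(T)\le H_{r-1}(\varnothing)=A_r(\varnothing)$. Using \eqref{eq:levels} and \eqref{eq:ordered}, we obtain
\begin{align*}
d_0(T)\ge d_{r-1}(T)&\ge A_{r-1}(X')+A_{r-1}(X'')-A_{r-1}(\varnothing)-A_r(\varnothing)\\
&\ge2\bigl((n-2)(\alpha-\beta)-(r-1)(\rho-\alpha)\bigr)-\binom{n-2}2\beta+\sum_{t=1}^{r-2}\bigl((n-2)\alpha-t\rho\bigr)\\
&=\rho-2\alpha+\beta-D/2.
\end{align*}
The last equality uses $D/2=\binom n2\beta-rn\alpha+\binom{r+1}2\rho$.
\end{proof}

The second step uses two known results.
\begin{enumerate}[label=(\Alph*)]
\item \emph{The converse of} \cite[Section~4.3]{tiankd}. Let $W_1,\ldots,W_m$ be finite random variables with any joint law. Suppose that $S_{i\to j}$ is a function of $W_i$, and that $W_j$ is a function of $(S_{i\to j})_{i\ne j}$. Then for $1\le t\le m-1$,
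\[
\sum_{i\ne j}H(S_{i\to j})+t(t-1)\sum_iH(W_i)\ge t(t+1)H(W_1,\ldots,W_m).
\]
\item \emph{The strong functional representation lemma} \cite{sfrl}. For finite random variables $X$ and $Y$, there is a finite random variable $K$, independent of $X$, such that $Y$ is a function of $(X,K)$ and
\[
H(Y\mid K)\le I(X;Y)+\log_2(I(X;Y)+1)+4.
\]
\end{enumerate}

Write $X_l=S_{l\to n}$ and $X=(X_1,\ldots,X_{n-1})=U_n$, and put $\eta=(n-1)\beta-H(X)\ge0$. Fix $j<n$. For each $l\notin\{j,n\}$, apply (B) to $X_l$ and $Y_{lj}=S_{l\to j}$. Generate the resulting variables $K_{lj}$ from the pairs $(X_l,Y_{lj})$, independently for different $l$. Then
\[
Y_{lj}=f_{lj}(X_l,K_{lj}),\qquad H(Y_{lj}\mid K_{lj})\le\gamma':=\gamma+\log_2(\gamma+1)+4.
\]
Let $K_j=(K_{lj})_l$ and $Y_j=(Y_{lj})_l$. We have $I(X_l,Y_{lj};K_{lj})=H(Y_{lj}\mid X_l)=\beta-\gamma$, and by repair $H(X,Y_j)=H(U_j,U_n)$. Therefore
\begin{equation}
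I(X;K_j)=I(X,Y_j;K_j)-H(Y_j\mid X)\le(n-2)(\beta-\gamma)-H(U_j,U_n)+H(X)=\tau-\eta.\label{eq:leak}
\end{equation}

The row $O_n$ is a function of $X$. By repair, $X_j$ is a function of $O_n$ and the values $f_{lj}(X_l,K_{lj})$, and this property depends only on the law of $(X,K_j)$. We may therefore pass to a new joint law in which each pair $(X,K_j)$ keeps its law, while $K_1,\ldots,K_{n-1}$ are conditionally independent given $X$. Let $K$ denote their tuple. Under the new law, $I(X;K)\le\sum_jI(X;K_j)$, and \eqref{eq:leak} gives
\[
H(X\mid K,O_n)\ge H(X)-\alpha-(n-1)(\tau-\eta)\ge(n-1)(\beta-\tau)-\alpha.
\]

Given any value of $(K,O_n)$, the contents $X_1,\ldots,X_{n-1}$ and the messages $f_{lj}(X_l,K_{lj})$ satisfy the assumptions of (A). Apply (A) with $m=n-1$ and $t=r-1$, and average over the value of $(K,O_n)$. The result is
\[
(n-1)(n-2)\gamma'+(r-1)(r-2)(n-1)\beta\ge r(r-1)\bigl((n-1)(\beta-\tau)-\alpha\bigr).
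\]
Applying this inequality to many independent copies of the code, and dividing by their number, replaces $\gamma'$ by $\gamma$. The bracket in \eqref{eq:G2} is thus at least $-r(r-1)(n-1)\tau$. By Lemma~\ref{lem:tau},
\[
D'\le\Gamma\le D+(n-1)\binom r2D,
\]
which proves Theorem~\ref{thm:upper}(c).

\section{Conclusion}

The shortening inequality of \cite{tian67} holds for every code and every $n$, but its ratio must grow at least as fast as a constant times $rn$. For linear codes with $r\ge3$ and $n\ge16$, the worst case is a layered code with a single parity group that is one node too large or too small, twisted with the groups around it. For $r=n-2$, the same example is extremal among all functions in $\mathcal C_n$. This segment therefore has a Shannon-type proof for every $n$, which answers for one segment a question raised in \cite{tiankd}.

Three questions are not settled here. First, for arbitrary codes and $r<n-2$, the general lower and upper bounds differ by a factor of order $r$, and we do not know whether $\kcode=\klin$. Second, the exact value of $\klin$ is open for $r=2$ with $n\ge5$, and for finitely many pairs with $r\ge3$. Third, the ratio $10$ at $(7,4)$ has been proved only for linear codes, so it remains unknown whether a Shannon-type certificate with this ratio exists.

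\section*{Disclosure of AI Usage}

The constructions, the proofs and the text of this note were produced by Claude, an AI system. No computer search or computer verification was used.

\end{document}
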